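# Sharp Conditions for Consistent Estimation of the Drift Coefficient of a Reflected or Generic Scalar Diffusion under Large Measurement Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion process observed with measurement error is usually analyzed by averaging neighboring observations until the latent path becomes visible. With $n$ observations, a time lag $\Delta$ and an error variance $\tau^2$, this requires $\tau^2\Delta\to0$. We ask how large the error can be before consistent nonparametric estimation of the drift coefficient becomes impossible by any method.

Consider stationary diffusions reflected on $[0,1]$, with both coefficients unknown in a smoothness ball and the diffusion coefficient bounded away from zero. For bounded $\Delta$, we prove that uniformly consistent estimation is possible if and only if
$$n\Delta/(1+\tau^2\Delta)^4\to\infty .$$
Given the path, the errors need only be independent and centered with variance at most $\tau^2$. Gaussian errors give the necessity. The result rests on an inverse theorem: every diffusion in the class is determined by its time correlation functions of order at most four, while order three does not always suffice. Away from an explicit exceptional set, the exponent falls from 4 to 3. On the real line, under mean reversion and regularity conditions, a kernel estimator attains the exponent 3 whenever a generic spectral condition holds, and this exponent cannot be lowered near any diffusion with nonlinear drift. We do not obtain rates of convergence.

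# Chapter 1. Introduction

A scalar diffusion process is a solution of
$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t, \tag{1.1}$$
where $\mu$ is the drift coefficient, $\sigma$ is the diffusion coefficient and $W$ is Brownian motion. This paper concerns the estimation of $\mu$ from measurements that may be too noisy to tell where the process is at any time.

This chapter collects the background that we need. The research question and the earlier work are discussed in Section 2.1.

## 1.1 Two Classes of Diffusion Processes

Write $\theta=(\mu,\sigma)$ and fix a constant $B>1$. The process always starts from its stationary density
$$f(x)\propto\sigma^{-2}(x)\exp\Big\{2\int_0^x\mu/\sigma^2\Big\}.$$
We put $p=\sigma^2f/2$, so that $p'=\mu f$.

**Definition 1.1** *$\Theta$ is the set of pairs $\theta$ on $[0,1]$ such that $\sigma\ge1/B$ and the functions $\mu,\mu',\mu'',\sigma,\sigma',\sigma'',\sigma'''$ (weak derivatives) are bounded in absolute value by $B$. For $\theta\in\Theta$, the process (1.1) is reflected instantaneously at $0$ and $1$. We also define*
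$$\gamma(\theta)=\log\frac{\sigma(1)}{\sigma(0)}+2\int_0^1\frac{\mu}{\sigma^2},\qquad \Theta_\eta=\{\theta\in\Theta:|\gamma(\theta)|\ge\eta\}.$$

Both sets are compact in the distance $\|\theta-\tilde\theta\|=\|\mu-\tilde\mu\|_\infty+\|\sigma-\tilde\sigma\|_\infty$. The set $\{\gamma\ne0\}$ is open in $\Theta$. It is also dense, since $\gamma$ is analytic and not identically zero along the segment from any $\theta$ to the pair $(1,1)$.

**Definition 1.2** *$\Xi$ is the set of pairs of twice continuously differentiable functions on $\mathbb R$ such that $\sigma$ is bounded above and away from zero, $\mu$ grows at most polynomially, $\limsup_{|x|\to\infty}\mu(x)/x<0$, and $\|f'\|_\infty$ and $\|(\mu f)'\|_\infty$ are less than $B$.*

## 1.2 Spectrum and Ergodicity

Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(f)$. We also write $x$ for the identity function and for multiplication by it. The transition operators $P_t$ are self-adjoint, with generator $L\varphi=(p\varphi')'/f$ and with Neumann conditions in the reflected case. The domain $\mathcal H$ of the Dirichlet form consists of the locally absolutely continuous functions with
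$$\|\varphi\|_{\mathcal H}^2=\int\varphi^2f+\int p\,\varphi'^2<\infty .$$

For $\theta\in\Xi$, the space $C_c^\infty$ is dense in $\mathcal H$ because $\sigma$ is bounded. Expanding $\int(xp\varphi^2)'=0$ and using $-x\mu(x)\ge cx^2-C$ and the Cauchy–Schwarz inequality gives
$$\|x\varphi\|_{L^2(f)}\le C\|\varphi\|_{\mathcal H}. \tag{1.2}$$
Thus $\mathcal H$ is compactly embedded in $L^2(f)$ for both classes. There is an orthonormal basis $e_0=1,e_1,\dots$ with $Le_j=-\lambda_je_j$ and $0=\lambda_0<\lambda_1<\cdots$. The eigenvalues are simple because the constant Wronskian $p(e\tilde e'-e'\tilde e)$ of two eigenfunctions with the same eigenvalue vanishes at a reflecting boundary and is integrable on the line. On $\Theta$, the functions $f$ and $p$ are uniformly bounded above and below, so $\lambda_1$ is uniformly bounded below.

**Theorem 1.1 (Meyn and Tweedie, 1993, Theorem 6.1)** *Let $\theta$ belong to $\Theta$ or $\Xi$, let $m\ge1$, and put $V=(1+x^2)^{m/2}$. Then $\int Vf<\infty$, and there are $C,c>0$ such that $|\varphi|\le V$ implies $|P_t\varphi-\langle\varphi,1\rangle|\le Ce^{-ct}V$ for all $t\ge0$.*

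The cited theorem applies on the line because the transition densities are positive and continuous and $LV\le C-cV$. On the interval the conclusion follows from Doeblin's condition.

## 1.3 Correlation Functions

The correlation function of order $k$ is
$$C_k(t_1,\dots,t_{k-1})=\mathbb E\big(X_0X_{t_1}X_{t_1+t_2}\cdots X_{t_1+\dots+t_{k-1}}\big),\qquad t_i\ge0 .$$
On $\Theta$ it is jointly continuous in $\theta$ and the lags. To see this, couple the initial values by their quantiles, and use Gronwall's inequality with the Lipschitz property of the reflection map (Kruk et al., 2007).

Put $c_j=\langle x,e_j\rangle$ and $M_{ij}=\langle e_i,xe_j\rangle$. For $\theta\in\Theta$, $k\ge2$ and positive lags,
$$C_k(t_1,\dots,t_{k-1})=\sum_{j_1,\dots,j_{k-1}}c_{j_1}M_{j_1j_2}\cdots M_{j_{k-2}j_{k-1}}c_{j_{k-1}}\prod_ie^{-\lambda_{j_i}t_i}. \tag{1.3}$$
The series converges absolutely, since $|c_j|,|M_{ij}|\le1$ and $\lambda_j$ grows like $j^2$. We call the coefficient in (1.3) the *spectral coefficient* at $(\lambda_{j_1},\dots,\lambda_{j_{k-1}})$. At all other points we define it to be zero.

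**Lemma 1.1** *Let $\theta\in\Theta$, let $d>0$, and let $\nu$ be a probability measure on $[0,\infty)$. The numbers*
$$\int C_k\big((a_1-1)d+t_1,\dots,(a_{k-1}-1)d+t_{k-1}\big)\,\nu(dt_1)\cdots\nu(dt_{k-1}), \tag{1.4}$$
*for integers $a_i\ge2$, determine the spectral coefficients of order $k$, and hence $C_k$.*

**Proof:** Put $\hat\nu(\lambda)=\int e^{-\lambda t}\nu(dt)>0$. At the point $(e^{-d\lambda_{j_i}})_i$, place a mass equal to the spectral coefficient times $\prod_i\hat\nu(\lambda_{j_i})e^{-d\lambda_{j_i}}$. This defines a finite signed measure on $[0,1]^{k-1}$ whose moments are (1.4). They determine it by the Weierstrass theorem. ∎

## 1.4 Filtering

**Theorem 1.2 (Liptser and Shiryaev, 2001, Chapter 7 and Theorem 8.1)** *Let $\xi$ be a step process on $[0,T]$ with finitely many deterministic jump times, and let $F$ be a random variable. Suppose that both have all moments and that $(\xi,F)$ is independent of a Brownian motion $W'$. Put $Z_t=\int_0^t\xi_u\,du+W'_t$, and let $\mathbb E_t$ denote conditional expectation given $\{Z_u:u\le t\}$. Then:*

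1. *$I_t=Z_t-\int_0^t\mathbb E_u\xi_u\,du$ is a Brownian motion in the filtration of $Z$.*
2. *The law of $Z$ on $[0,t]$ is equivalent to Wiener measure, with density $\exp\{\int_0^t\mathbb E_u\xi_u\,dZ_u-\frac12\int_0^t(\mathbb E_u\xi_u)^2du\}$.*
3. *$\mathbb E_tF=\mathbb EF+\int_0^t\{\mathbb E_u(F\xi_u)-\mathbb E_uF\,\mathbb E_u\xi_u\}\,dI_u$.*

# Chapter 2. Estimation of the Drift Coefficient under Large Measurement Error

## 2.1 Introduction

Lee (2014), and subsequently Lee, Greenwood, Heckman and Wefelmeyer (2017), extended the kernel drift estimator of Bandi and Phillips (2003) to noisy observations by pre-averaging. Lee assumes very little about the errors: they are independent and centered with bounded variance, and their distributions may be unknown and unequal. Schmisser (2011) studied penalized least squares estimation of the drift from noisy data. Maillet and Szymanski (2024) estimated the stationary density by pre-averaging with bias corrections. Parametric problems were treated by Gloter and Jacod (2001) and Nakakita and Uchida (2018).

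Pre-averaging first recovers the path. An average of $r$ observations has error variance up to $\tau^2/r$ and spans a time $r\Delta$. Both can be small only if $\tau^2\Delta$ is small. This restriction belongs to the method, and it leaves open when the drift can be estimated at all.

Without measurement error, the condition $\Delta\to0$ is known to be unnecessary for scalar diffusions. See Hansen, Scheinkman and Touzi (1998), and Gobet, Hoffmann and Reiss (2004), whose reflected model we adopt. Gassiat, Le Corff and Lehéricy (2020) proved identifiability and consistency for hidden Markov chains with a fixed, unknown error distribution. Lehle (2011) fitted polynomial coefficients under strong Gaussian noise. These works do not determine how much data a growing error variance requires.

That question has been answered in some finite-dimensional models. In multi-reference alignment, the required sample size is of order $\tau^{2k}$, where $k$ is the lowest order of moments that identifies the signal (Bandeira, Rigollet and Weed, 2017; Perry et al., 2019). Balanov, Bendory and Edidin (2026) develop this principle for independent samples from weak-signal latent-variable models. Abraham, Gassiat and Naulet (2021) found a sixth-power law for two-state hidden Markov chains.

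We borrow the principle from these papers. Applying it to a diffusion raises two problems. The parameter consists of two unknown functions, so there is no evident reason for any finite order to identify it. Also, the data form one dependent record, so a lower bound must hold uniformly in its length and its sampling frequency. We solve both problems for the class $\Theta$ and for generic members of $\Xi$.

Section 2.2 states the results, Section 2.3 compares them with existing ones, and Sections 2.4 to 2.6 contain the proofs.

## 2.2 Statement of the Main Results

We observe
$$Y_i=X_{i\Delta_n}+\varepsilon_i,\qquad i=1,\dots,n .$$

**Assumption 2.1** *The positive sequence $\Delta_n$ is bounded.*

**Assumption 2.2** *Conditionally on the path $X$, the errors are independent, with mean zero and variance at most $\tau_n^2$.*

The error distributions may depend on $i$, on $n$ and on the whole path. This includes Assumption 2.5 of Lee (2014). On $[0,1]$ it also includes binary observations with success probability $X_{i\Delta_n}$. By *Gaussian errors* we mean independent $N(0,\tau_n^2)$ errors that are independent of $X$. We write
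$$T_n=n\Delta_n,\qquad s_n=\tau_n^2\Delta_n,$$
and often omit the index $n$.

Lee shifts the time indices so that the factors in each product involve different errors. We use the same device with up to four factors, and we average over the lags between them.

**Definition 2.1** *Let $r=\lceil1/\Delta\rceil$, $d=r\Delta$, $n'=\lceil n/2\rceil$ and $\mathcal B_a=\{(a-1)r+1,\dots,ar\}$. For a tuple $a=(a_1,\dots,a_{k-1})$ of positive integers with sum $|a|$, put*
$$\hat C(a)=\frac1{n'r^{k-1}}\sum_{i=1}^{n'}\ \sum_{l_1\in\mathcal B_{a_1}}\cdots\sum_{l_{k-1}\in\mathcal B_{a_{k-1}}}Y_i\,Y_{i+l_1}\cdots Y_{i+l_1+\dots+l_{k-1}}$$
*if $|a|r\le n/2$, and $\hat C(a)=0$ otherwise. Let $\bar C_\theta(a)$ be the average of $C_k(l_1\Delta,\dots,l_{k-1}\Delta)$ over the same lags. The empty tuple corresponds to $k=1$.*

**Definition 2.2** *For $k=3,4$, the estimator $\hat\theta_k$ is a measurable minimizer over $\Theta$ of*
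$$\sum_a2^{-|a|}\,|\hat C(a)-\bar C_\theta(a)|,$$
*where the sum runs over all tuples with at most $k-1$ entries.*

A minimizer exists by continuity and compactness. It uses neither $\tau$ nor the error distributions. Our first theorem says what the correlation functions determine.

**Theorem 2.1** *Let $\theta,\tilde\theta\in\Theta$.*

1. *If they have the same $C_1,\dots,C_4$, then $\theta=\tilde\theta$.*
2. *If they have the same $C_1,C_2,C_3$ and $\gamma(\theta)\ne0$, then $\theta=\tilde\theta$.*

*These orders cannot be lowered:*

3. *Two members of $\Theta$ have the same $C_1,C_2,C_3$ and opposite signs of $\mu(1/4)$.*
4. *For some $\eta_0>0$, two members of $\Theta_{\eta_0}$ with $\sigma\equiv1$ have the same $C_1,C_2$ and opposite signs of $\mu(1/4)$.*

The main statistical result is the following.

**Theorem 2.2** *Suppose Assumption 2.1 holds. Let $(k,\Theta^*)$ be either $(4,\Theta)$, or $(3,\Theta_\eta)$ with $0<\eta\le\eta_0$. Consider the condition*
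$$\frac{T_n}{(1+s_n)^k}\longrightarrow\infty . \tag{2.1}$$

1. *If (2.1) holds, then $\mathbb E_\theta\|\hat\theta_k-\theta\|\to0$, uniformly over $\theta\in\Theta^*$ and over all errors satisfying Assumption 2.2.*
2. *If (2.1) fails and the errors are Gaussian, then*
$$\limsup_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{\theta\in\Theta^*}\mathbb E_\theta|\hat\mu-\mu(1/4)|>0,$$
*where the infimum is over all estimators.*

We turn to the real line. We call $\theta\in\Xi$ *cyclic* if $c_j\ne0$ for every $j\ge1$. The estimator below has the Nadaraya–Watson form, but its kernel is applied to a matrix that represents multiplication by $x$. Functions of symmetric matrices are defined through their eigenvalues.

**Definition 2.3** *Fix an integer $J\ge1$, and define symmetric matrices $\hat A,\hat G$ and a vector $\hat m$, indexed by $0,\dots,J$, as follows. For $a,b\ge1$, let $\hat A_{ab}=\frac12\{\hat C(a,b)+\hat C(b,a)\}$, and let $\hat G_{ab}$ be the same expression with the middle factor of each product deleted. Put*
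$$\hat A_{0a}=\hat C(a),\qquad \hat A_{00}=\hat G_{0a}=\hat C(\emptyset),\qquad \hat G_{00}=1,\qquad \hat m_0=0,$$
$$\hat m_a=-\frac1d\sum_{l=1}^J\frac1l\sum_{i=0}^l(-1)^i\binom li\hat C(a+i).$$
*With $\hat G_+$ the positive part of $\hat G$, put*
$$\hat R=(\hat G_++J^{-1})^{-1/2},\qquad\hat M=\hat R\hat A\hat R,\qquad\hat u=\hat R\hat G_{\cdot0},\qquad\hat w=\hat R\hat m .$$
*Let $K$ be a Lipschitz probability density supported in $[-1,1]$. For $x_0\in\mathbb R$ and the bandwidth $1/j$, put $K_j(y)=jK(j(y-x_0))$ and*
$$\mathcal N_j=\hat u^\top K_j(\hat M)\hat w,\qquad\mathcal D_j=\hat u^\top K_j(\hat M)\hat u .$$
*Call $j$ admissible if $|\mathcal N_j-\mathcal N_i|$ and $|\mathcal D_j-\mathcal D_i|$ are at most $3B/i$ for all $1\le i\le j$. Define $\hat\mu(x_0)=\mathcal N_j/\mathcal D_j$ at the largest admissible $j\le n$, with the value zero if $\mathcal D_j=0$.*

**Theorem 2.3** *Suppose Assumption 2.1 holds, $T_n\to\infty$ and $\theta\in\Xi$. Put $N_n=T_n/(1+s_n)^3$.*

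1. *Suppose $N_n\to\infty$, Assumption 2.2 holds and $\theta$ is cyclic. If $J\to\infty$ and $J=o(\log N_n)$, then $\hat\mu(x_0)\to\mu(x_0)$ in probability for every $x_0$.*
2. *Suppose $N_n$ does not tend to infinity, the errors are Gaussian and $\mu$ is not affine. There are $\theta_v\in\Xi$, converging locally uniformly to $\theta$ as $v\to0$ and cyclic if $\theta$ is, with the following property. For each small $v\ne0$, no estimator of the drift is consistent at every point under both $\theta$ and $\theta_v$.*
3. *Cyclicity is generic in the following sense. There is $\varphi\in C_c^\infty$ such that $X+v\varphi(X)$ is a cyclic diffusion in $\Xi$ for all but countably many small $v$.*

**Remark:** Without the lower bound on $\sigma$, no fixed order identifies every diffusion. Let $Z$ be stationary reflected Brownian motion on $[0,\pi]$, let $m$ be a positive integer, and put
$$X^\pm=\cos Z\pm v(\cos mZ-\cos3mZ),\qquad 0<v<1/(10m^2).$$
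Both maps are strictly monotone, so these are two different diffusions on $[-1,1]$, with $\sigma$ vanishing at the ends. In the Fourier expansion of a correlation function, only terms whose frequencies sum to zero survive. A term that is odd in $v$ therefore needs at least $m$ factors of frequency $\pm1$. Hence $X^+$ and $X^-$ have the same $C_1,\dots,C_m$.

## 2.3 Comparison to the Existing Results

Table 2.1 compares the conditions for $\Delta_n=n^{-\alpha}$ and $\tau_n=n^\beta$, where $0\le\alpha<1$ and $\beta\ge0$. Its first row follows from conditions (2.6) and (2.8) of Lee (2014).

*Table 2.1: Sampling and noise exponents.*

| Setting | Condition |
|---|---|
| Required by Theorem 2.1 of Lee (2014) | $\beta=0$, $\alpha>5/6$ |
| Required for local averages to recover the path | $\beta<\alpha/2$ |
| Necessary and sufficient on $\Theta$ | $\beta<(1+3\alpha)/8$ |
| Necessary and sufficient on $\Theta_\eta$ for $0<\eta\le\eta_0$, and for pointwise consistency on the cyclic members of $\Xi$ | $\beta<(1+2\alpha)/6$ |

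Lee's theorem covers a wider class of diffusions on the line and gives asymptotic normality, so our results do not contain it. Within our classes, however, consistency requires neither $\Delta\to0$ nor bounded $\tau$. For fixed $\Delta$ and growing $\tau$, the sample size must be large compared with $\tau^8$ on $\Theta$ and with $\tau^6$ on $\Theta_\eta$.

Several of our tools have earlier sources. Recovering operators from triple products is the idea of the spectral algorithm of Hsu, Kakade and Zhang (2012) for finite hidden Markov models. Cyclicity plays the role of their rank condition, whereas conclusion 1 of Theorem 2.1 needs no such condition. The vector $\hat m$ uses higher-order differences, as in Stanton (1997), and the bandwidth rule follows Lepski (1990). The alternatives in the lower bounds are built from classical transformations of Sturm–Liouville operators (Crum, 1955; Abraham and Moses, 1980; Pöschel and Trubowitz, 1987).

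## 2.4 Proof of Theorem 2.1

### 2.4.1 Structure of the proof

The difficulty is that $c_j$ may vanish for infinitely many $j$, so (1.3) need not reveal all the eigenvalues or all the entries $M_{ij}$. We show that reflection forces $c_j\ne0$ for large odd $j$. The correlation functions then give the entries $M_{j,j+m}$ for these $j$. Their limits as $j\to\infty$ determine $\sigma$, and their corrections of order $j^{-2}$ determine $\mu$.

We use the Liouville transformation. Put $\kappa=\frac{\sqrt2}\pi\int_0^1\sigma^{-1}$, and define $g:[0,\pi]\to[0,1]$ by $g(0)=0$ and $g'=\kappa\sigma(g)/\sqrt2$. Let
$$\psi=\sqrt{f(g)g'},\quad b=\psi'/\psi,\quad q=\psi''/\psi,\quad u_j=\psi\,e_j(g),\quad\omega_j=\kappa\sqrt{\lambda_j}.$$
The $u_j$ are orthonormal in $L^2[0,\pi]$ and satisfy
$$-u_j''+qu_j=\omega_j^2u_j,\qquad u_j'=bu_j\ \text{ at }0\text{ and }\pi .$$
We choose $u_j(0)>0$. The function $q$ is Lipschitz, and $M_{ij}=\int gu_iu_j$. It is classical that $\omega_j=j+O(1/j)$ (Freiling and Yurko, 2001, Section 1.1).

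### 2.4.2 Preliminary lemmas

Put $Q(z)=b(0)+\frac12\int_0^zq$ and $S(z)=Q(z)-\beta_0z$, where $\beta_0=\{Q(\pi)-b(\pi)\}/\pi$. Thus $S=b$ at both endpoints, and $q-2S'$ is constant.

**Lemma 2.1** *For every fixed integer $m\ge0$, as $j\to\infty$,*
$$\pi M_{j,j+m}=\int_0^\pi g\cos mz\,dz+\frac1{j^2}\Big\{\frac14\big[g'\cos mz\big]_0^\pi-\int_0^\pi g'S\cos mz\,dz\Big\}+o(j^{-2}). \tag{2.2}$$

**Proof:** The solution of $-y''+qy=\omega^2y$ with $y(0)=1$ and $y'(0)=b(0)$ satisfies
$$y(z)=\cos\omega z+\frac{b(0)}\omega\sin\omega z+\frac1\omega\int_0^z\sin\omega(z-t)\,q(t)y(t)\,dt .$$
One iteration gives $y=\cos\omega z+\omega^{-1}Q\sin\omega z+O(\omega^{-2})$. Insert this into the equation and its derivative, integrate by parts once, and apply the Riemann–Lebesgue lemma. Uniformly in $z$,
$$y=\cos\omega z+\frac Q\omega\sin\omega z+\Big\{\frac{q-q(0)}4-\frac{Q^2-b(0)^2}2\Big\}\frac{\cos\omega z}{\omega^2}+o(\omega^{-2}),$$
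$$y'=-\{\omega+O(\omega^{-1})\}\sin\omega z+Q\cos\omega z+o(\omega^{-1}).$$
The boundary condition at $\pi$ gives $\omega_j=j+\beta_0/j+o(j^{-2})$. Consequently $u_j$ is a positive multiple of $v_j+o(j^{-2})$, where
$$v_j=\Big(1+\frac{S'}{2j^2}\Big)\cos\Big(jz-\frac Sj\Big).$$

Let $l=2j+m$. The product formula for cosines gives
$$2v_jv_{j+m}=\cos mz+\frac{(S\cos mz)'}{j^2}+\cos lz+\frac{2S}j\sin lz+\frac{h_1\cos lz+h_2\sin lz}{j^2}+o(j^{-2}),$$
where $h_1,h_2$ are continuous and do not depend on $j$. Integrate against $G\in C^2[0,\pi]$. The terms with $h_1,h_2$ contribute $o(j^{-2})$, and
$$\int G\cos lz=\frac{[G'\cos mz]_0^\pi}{4j^2}+o(j^{-2}),\qquad\frac2j\int GS\sin lz=-\frac{[GS\cos mz]_0^\pi}{j^2}+o(j^{-2}).$$
The last boundary term cancels the one obtained by integrating $G(S\cos mz)'$ by parts. Hence $2\int Gv_jv_{j+m}$ equals the right side of (2.2) with $G$ in place of $g$.

Taking $G=1$ and $m=0$ shows that $u_j=\sqrt{2/\pi}\,v_j+o(j^{-2})$. Taking $G=g$ then proves (2.2). ∎

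**Lemma 2.2** *We have $M_{j,j+1}<0$ for all large $j$, and $c_j<0$ for all large odd $j$. If $\gamma(\theta)\ne0$, then $c_j\neq0$ for all large even $j$ as well.*

**Proof:** By (2.2), $\pi M_{j,j+1}\to-\int g'\sin z\,dz<0$. Next, $-(\psi^2(u_j/\psi)')'=\omega_j^2\psi u_j$ and $c_j=\int g\psi u_j$. Two integrations by parts give
$$\omega_j^2c_j=[\psi g'u_j]_0^\pi-\int\frac{(\psi^2g')'}{\psi}u_j=\sqrt{2/\pi}\,\big\{(-1)^j(\psi g')(\pi)-(\psi g')(0)\big\}+o(1).$$
The function $\psi g'$ is positive, and its square is proportional to $(\sigma^3f)(g)$. The ratio of its endpoint values is therefore $e^{\gamma(\theta)/2}$. ∎

### 2.4.3 Proof of conclusions 1 and 2

We mark the quantities belonging to $\tilde\theta$ with a tilde. By Lemma 1.1, the two models have the same spectral coefficients of the orders in question.

We first match the indices. For large odd $j$ we have $c_j^2>0$, so $\lambda_j=\tilde\lambda_{i(j)}$ for some integer $i(j)$. With $\rho=\tilde\kappa/\kappa$, the eigenvalue asymptotics give $i(j)=\rho j+o(1)$. Taking differences shows that $2\rho$ is an integer. Then $\rho j-\rho$ is an integer for odd $j$, so $\rho$ is an integer. By symmetry, so is $1/\rho$. Thus $\kappa=\tilde\kappa$.

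It follows that, for large $j$, the only eigenvalue of the second model that can equal $\lambda_j$ is $\tilde\lambda_j$, and conversely. Hence, for all sufficiently large $i,j,l$,
$$c_j^2=\tilde c_j^2,\qquad c_jM_{ji}c_i=\tilde c_j\tilde M_{ji}\tilde c_i, \tag{2.3}$$
and, under the hypothesis of conclusion 1,
$$c_jM_{ji}M_{il}c_l=\tilde c_j\tilde M_{ji}\tilde M_{il}\tilde c_l. \tag{2.4}$$
Indeed, if either side of one of these equations is nonzero, the corresponding eigenvalues occur in both models and have the same indices.

We claim that
$$M_{ji}=\tilde M_{ji}\quad\text{for all large odd }j\text{ and all large }i. \tag{2.5}$$
By Lemma 2.2 and (2.3), $c_j=\tilde c_j\ne0$ for large odd $j$. This proves (2.5) for odd $i$. Now let $i$ be even.

For conclusion 1, take $j=l=i+1$ in (2.4). The entries $M_{i,i+1}$ and $\tilde M_{i,i+1}$ have equal squares and are both negative, so they are equal. Taking $l=i+1$ and arbitrary odd $j$ gives (2.5).

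For conclusion 2, we have $\tilde c_i=\pm c_i\ne0$. Taking $j=i+1$ in (2.3) shows that the sign is positive. Then (2.3) gives (2.5).

Now let $j\to\infty$ through odd integers in (2.2). The leading terms show that $g$ and $\tilde g$ have the same cosine coefficients. Hence $g=\tilde g$ and $\sigma=\tilde\sigma$. The terms of order $j^{-2}$ then give $g'S=g'\tilde S$, so $S=\tilde S$.

Consequently $b=\tilde b$ at both endpoints, and $q-\tilde q$ is constant. The constant is zero because
$$\int(q-\tilde q)\psi\tilde\psi=[\psi'\tilde\psi-\psi\tilde\psi']_0^\pi=0 .$$
The Wronskian of $\psi$ and $\tilde\psi$ therefore vanishes identically. Both functions are positive with unit norm, so they are equal. Thus $f=\tilde f$, and $\mu=p'/f=\tilde\mu$. ∎

### 2.4.4 Proof of conclusions 3 and 4

For conclusion 4, let $h(x)=20x^3-30x^2+12x-1$. This polynomial is orthogonal to $1$ and $x$ on $[0,1]$, and $h(1-x)=-h(x)$. For small $v$, take $\sigma=1$ and $f=1+vh$, so that $\mu=vh'/\{2(1+vh)\}$.

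The process has mean $1/2$, and $1-X$ is the process with parameter $-v$. The two therefore share $C_1$ and $C_2$. Since $h'(1/4)>0$ and $\gamma=\log\{(1+v)/(1-v)\}$, conclusion 4 follows.

For conclusion 3, we deform reflected Brownian motion while preserving its symmetry and its autocovariance.

**The transformation.** We work on $[-\pi/2,\pi/2]$. For small $v$, put
$$e=\cos2z,\qquad\phi=\frac{\sin(z\sqrt{4+v})}{\sqrt{4+v}},\qquad w=e\phi'-e'\phi,\qquad\chi=\frac{v\phi}w,\qquad\rho=e\chi .$$
Here $w$ is even and close to 1, and $w'=-ve\phi=-\rho w$. Thus $\chi'=v\phi'/w+\rho\chi$. Differentiating again and using $\rho v\phi'/w=v\chi+e'\chi^2$ gives $\chi''=(2\rho'-4)\chi$. Define
$$\mathcal Tu=u+\chi\int_{-\pi/2}^zeu .$$

For $\lambda\ne4$, let $u$ solve $-u''=\lambda u$ with $u(-\pi/2)=1$ and $u'(-\pi/2)=0$. The integral above equals $(eu'-e'u)/(4-\lambda)$. Substitution shows that $U=\mathcal Tu$ satisfies
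$$-U''+2\rho'U=\lambda U .$$
At $-\pi/2$ we have $U=1$ and $U'=\rho$. At $\pi/2$ we have $w=e\phi'$, and so
$$U'-\rho U=H(\lambda)u',\qquad H(\lambda)=1+\frac v{4-\lambda}.$$

Let $\lambda=j^2$ for an integer $j\ge0$, $j\ne2$. Then $U'=\rho U$ and $U=u$ at both endpoints, and $U$ has the parity of $u$. The identity $(U'\partial_\lambda U-U\partial_\lambda U')'=U^2$, together with the same identity for $u$, gives
$$\int U^2=-U\,\partial_\lambda(U'-\rho U)\big|_{\pi/2}=-H(j^2)\,u\,\partial_\lambda u'\big|_{\pi/2}=H(j^2)\int u^2. \tag{2.6}$$

**The diffusion.** Put $\psi=\mathcal T1$, which is even and positive. Let $Z$ be the stationary reflected diffusion with generator $\mathcal G=\partial_z^2+2(\psi'/\psi)\partial_z$. Its density is $\psi^2/\{\pi H(0)\}$. For odd $j$, the function $\mathcal T(\sin jz)/\psi$ is a Neumann eigenfunction of $-\mathcal G$ with eigenvalue $j^2$. By (2.6), its second moment is $H_j/2$, where
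$$H_j=\frac{H(j^2)}{H(0)}=1-\frac{vj^2}{(4+v)(j^2-4)}.$$

All sums below are over positive odd $j$. We have $z=\sum\alpha_j\sin jz$ with $\alpha_j=4\sin(j\pi/2)/(\pi j^2)$. Define
$$h_v=\sum\alpha_jH_j^{-1/2}\sin jz,\qquad g_v=\mathcal Th_v/\psi .$$
The function $g_v$ is odd, so the process $g_v(Z)$ has the same law as its negative. Its correlation functions of odd order vanish, and
$$\mathbb E\{g_v(Z_0)g_v(Z_t)\}=\tfrac12\sum\alpha_j^2e^{-j^2t}$$
does not depend on $v$.

Let $R$ be the inverse of $-\partial_z^2-4$ on odd functions with Neumann conditions. It is bounded on the odd functions in $C^4$, and $h_v=H(0)^{1/2}(1-vR)^{-1/2}z$. By the binomial series, $g_v$ depends analytically on $v$ in $C^4$, as does $\psi$. Since $g_0(z)=z$, we have $g_v'>0$ for small $v$.

**The drift.** Let a dot denote the derivative at $v=0$. From $Rz=-z/4-(\sin2z)/8$ we obtain
$$\dot\psi=\frac{\sin^22z}4,\qquad\dot h=-\frac{\sin2z}{16},\qquad\dot{\mathcal T}z=z\dot\psi+\frac{\sin2z}8+\frac{\sin4z}{16}.$$
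Hence $\dot g=(\sin2z+\sin4z)/16$, and
$$\mathcal Gg_v=v(\dot g''+2\dot\psi')+O(v^2)=-\frac v4\sin2z+O(v^2). \tag{2.7}$$

**The endpoints.** The process $g_v(Z)$ lives on $[-E_v,E_v]$, where
$$E_v=h_v(\pi/2)=\frac\pi2\sum\frac8{\pi^2j^2}H_j^{-1/2}.$$
The weights $8/(\pi^2j^2)$ sum to one. The weighted mean of the $H_j$ is also one, because $\sum(j^2-4)^{-1}=0$ by telescoping. Jensen's inequality gives $E_v>E_0$ for small $v\ne0$. By continuity, there are arbitrarily small $v_-<0<v_+$ with $E_{v_-}=E_{v_+}$.

For these two values, set
$$X_t=\frac12+\frac{g_v(Z_{\pi^2t/2})}{2E_v}.$$
The two processes are reflected diffusions on $[0,1]$ with the same $C_1,C_2,C_3$. As $v\to0$, their coefficients tend to $(0,1)$ in $C^2\times C^3$, so they belong to $\Theta$. By (2.7), $\mu(1/4)=\pi v/8+O(v^2)$, which has opposite signs at $v_-$ and $v_+$. ∎

## 2.5 Proof of Theorem 2.2

### 2.5.1 Preliminary lemmas

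The first lemma shows that correlations of order $k$ can be estimated under (2.1). The second shows that, for large noise, two models that agree below order $k$ cannot be told apart when (2.1) fails. Note that $1\le d\le1+\sup_n\Delta_n$.

**Lemma 2.3** *Under Assumptions 2.1 and 2.2, for a tuple $a$ with $k-1\le3$ entries,*
$$\mathbb E_\theta\{\hat C(a)-\bar C_\theta(a)\}^2\le C(1+|a|)\frac{(1+s)^k}T .$$
*The constant is uniform on $\Theta$ and finite for each $\theta\in\Xi$. The same bound holds if one factor of the products is replaced by 1.*

**Proof:** If $|a|r>n/2$, then $|a|/T$ is bounded below and the claim is immediate. Otherwise, substitute $Y=X+\varepsilon$ and expand the products.

The part without errors is an average of $n'$ stationary variables with mean $\bar C_\theta(a)$ and bounded variance. Each depends on $X$ over a time interval of length at most $|a|d$. By the Markov property, two of them whose intervals are separated by a time $t$ have covariance at most $Ce^{-\lambda_1t}$. The variance of this part is therefore at most $C(1+|a|)/T$.

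Now fix $l\ge1$ of the $k$ positions, and consider the terms with errors at exactly these positions. There are at most $n(kr)^{l-1}$ possible sets of error indices. Given $X$, products over different sets are orthogonal, and each has second moment at most $\tau^{2l}$. Each set can be completed in at most $r^{k-l}$ ways, so its coefficient has $L^2$ norm at most $Cr^{1-l}/n$. The second moment of this part is at most
$$Cnr^{l-1}\,\tau^{2l}\,\frac{r^{2-2l}}{n^2}=C\Big(\frac{\tau^2}r\Big)^l\frac rn\le\frac{Cs^l}T .$$
Summing over the choices of positions proves the bound. The argument is unchanged if a factor is replaced by 1. ∎

**Lemma 2.4** *Let $\theta$ and $\tilde\theta$ both belong to $\Theta$ or both to $\Xi$, with the same $C_1,\dots,C_{k-1}$ for some $k\ge2$. Suppose Assumption 2.1 holds and the errors are Gaussian. Along any sequence on which $s\to\infty$ and $T/s^k$ is bounded,*
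$$\liminf\ \inf_A\{\mathbb P_\theta(A)+\mathbb P_{\tilde\theta}(A^c)\}>0, \tag{2.8}$$
*where $A$ ranges over events determined by the observations.*

**Proof:** Subtracting the common mean, we may assume $C_1=0$. Put $\delta=s^{-1/2}<1$ and $[t]=\Delta\lceil t/\Delta\rceil$. Consider the continuous record
$$Z_t=\delta\int_0^tX_{[u]}\,du+W'_t,\qquad t\le T .$$
The variables $(Z_{i\Delta}-Z_{(i-1)\Delta})/(\delta\Delta)$ have the law of the data, so it suffices to prove (2.8) for $Z$.

Let $\mathbb Q$ and $\tilde{\mathbb Q}$ be the two laws of $Z$, which are equivalent. Let $\Lambda_t=d\mathbb Q/d\tilde{\mathbb Q}$ on $[0,t]$, and let $\zeta$ be the first time at which $\Lambda_t=s$. Write $\Pi_t\varphi=\mathbb E_t\varphi(X_{[t]})$ for the filter under $\theta$ and $\tilde\Pi_t$ for the filter under $\tilde\theta$. Both are functionals of $Z$.

*Words.* Put $P_t^\circ\varphi=P_t\varphi-\langle\varphi,1\rangle$. A *word* of degree $j$ is a function
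$$\varphi=P^\circ_{t_1}xP^\circ_{t_2}x\cdots P^\circ_{t_j}x,\qquad t_i\ge0,$$
and its length is $\ell(\varphi)=\sum t_i$. Let $\tilde\varphi$ be the same expression formed under $\tilde\theta$. The function $x=P_0^\circ x$ is a word. For degrees at most $k$, Theorem 1.1 gives
$$|\varphi(x)|\le Ce^{-c\ell(\varphi)}(1+|x|)^k. \tag{2.9}$$

For $u\le t$, put $\varphi_u=P_{[t]-[u]}\varphi$. This is a word of the same degree, with length at least $\ell(\varphi)+t-u-\Delta$. Theorem 1.2 with $F=\varphi(X_{[t]})$ and the Markov property give
$$\Pi_t\varphi=\delta\int_0^t\Gamma_u\,(dZ_u-\delta\,\Pi_ux\,du),\qquad\Gamma_u=\Pi_u(x\varphi_u)-\Pi_ux\,\Pi_u\varphi_u. \tag{2.10}$$

Let $\alpha\ge2$. By (2.9) and the inequalities of Jensen and Hölder, $\|\Gamma_u\|_{L^\alpha(\mathbb Q)}\le Ce^{-c\ell(\varphi_u)}$. The Burkholder–Davis–Gundy and Minkowski inequalities then give
$$\|\Pi_t\varphi\|_{L^\alpha(\mathbb Q)}\le C\delta e^{-c\ell(\varphi)}.$$
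The same bound holds for $\tilde\Pi_t\tilde\varphi$ under $\tilde{\mathbb Q}$.

For a variable $V_t$ determined at time $t$, write $\|V_t\|_\alpha$ for the $L^\alpha(\mathbb Q)$ norm of $V_t1_{\{t\le\zeta\}}$. Since $\Lambda_t\le s$ on $\{t\le\zeta\}$ and $s^{1/\alpha}\delta\le1$, a change of measure gives
$$\|\Pi_t\varphi\|_\alpha+\|\tilde\Pi_t\tilde\varphi\|_\alpha\le Ce^{-c\ell(\varphi)}. \tag{2.11}$$

*Induction.* We claim that, for $0\le i\le k-1$, every $\alpha\ge2$ and all words of degree at most $k-i$,
$$\|\Pi_t\varphi-\tilde\Pi_t\tilde\varphi\|_\alpha\le C_\alpha\,\delta^ie^{-c\ell(\varphi)}, \tag{2.12}$$
uniformly in $t$ and $n$. The case $i=0$ is (2.11).

Assume the claim for $i-1$, and let $\varphi$ have degree $j\le k-i$. Write
$$\Gamma_u=\langle x,\varphi_u\rangle+\Pi_u(P_0^\circ x\varphi_u)-\Pi_ux\,\Pi_u\varphi_u .$$
The first term is a polynomial in values of $C_1,\dots,C_{j+1}$. It is the same in both models unless $j+1=k$. In that case $i=1$, and we bound it by (2.9). The other terms involve words of degree at most $k-i+1$. The induction hypothesis, (2.11) and Hölder's inequality therefore give
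$$\|\Gamma_u-\tilde\Gamma_u\|_\alpha\le C\delta^{i-1}e^{-c\ell(\varphi_u)},\qquad\|\tilde\Gamma_uD_u\|_\alpha\le C\delta^{i-1}e^{-c\ell(\varphi_u)},$$
where $D_u=\Pi_ux-\tilde\Pi_ux$. Let $I$ be the Brownian motion of Theorem 1.2 under $\mathbb Q$. Subtracting the two versions of (2.10),
$$\Pi_t\varphi-\tilde\Pi_t\tilde\varphi=\delta\int_0^t(\Gamma_u-\tilde\Gamma_u)\,dI_u-\delta^2\int_0^t\tilde\Gamma_uD_u\,du .$$
On $\{t\le\zeta\}$ we may insert $1_{\{u\le\zeta\}}$ in both integrals. The norms of the integrands decay exponentially in $t-u$, so the Burkholder–Davis–Gundy and Minkowski inequalities prove (2.12).

*The likelihood ratio.* Taking $\varphi=x$ and $i=k-1$ gives $\|D_u\|_2\le C\delta^{k-1}$. By Theorem 1.2,
$$\log\Lambda_{T\wedge\zeta}=\delta\int_0^{T\wedge\zeta}D_u\,dI_u+\frac{\delta^2}2\int_0^{T\wedge\zeta}D_u^2\,du .$$
Since $T\delta^{2k}=T/s^k$ is bounded, $\mathbb E_{\mathbb Q}|\log\Lambda_{T\wedge\zeta}|\le C_0$ for some $C_0>0$. The event $\{\log\Lambda_{T\wedge\zeta}\le2C_0\}$ thus has $\mathbb Q$-probability at least $1/2$. Once $\log s>2C_0$, we have $\zeta>T$ and $\Lambda_T\le e^{2C_0}$ on this event. Hence $\mathbb Q(A)+\tilde{\mathbb Q}(A^c)\ge e^{-2C_0}/2$ for every $A$. ∎

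### 2.5.2 Proof of conclusion 1

Put $\rho_n(\theta,\tilde\theta)=\sum_a2^{-|a|}|\bar C_\theta(a)-\bar C_{\tilde\theta}(a)|$, with the sum as in Definition 2.2. The minimizing property and Lemma 2.3 give, uniformly,
$$\mathbb E_\theta\,\rho_n(\theta,\hat\theta_k)\le2\sum_a2^{-|a|}\,\mathbb E_\theta|\hat C(a)-\bar C_\theta(a)|\le C\sqrt{(1+s)^k/T}\longrightarrow0 .$$
Since $\Theta$ is bounded, it remains to prove the following deterministic statement. If $\theta_n\in\Theta^*$, $\tilde\theta_n\in\Theta$ and $\rho_n(\theta_n,\tilde\theta_n)\to0$ along a subsequence, then $\|\theta_n-\tilde\theta_n\|\to0$ along it.

Suppose this fails. Let $\nu_n$ be the uniform distribution on $\{\Delta,2\Delta,\dots,r\Delta\}$. By compactness, we may assume that
$$\theta_n\to\theta\in\Theta^*,\qquad\tilde\theta_n\to\tilde\theta\ne\theta,\qquad d_n\to d\ge1,\qquad\nu_n\to\nu\ \text{ weakly}.$$
The quantity $\bar C_{\theta_n}(a)$ is (1.4) evaluated at $\theta_n$, $d_n$ and $\nu_n$. By joint continuity, $\theta$ and $\tilde\theta$ have the same numbers (1.4) for all orders up to $k$. Lemma 1.1 and Theorem 2.1 give $\theta=\tilde\theta$, a contradiction. ∎

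### 2.5.3 Proof of conclusion 2

If (2.1) fails, there is a subsequence on which either $T$ is bounded, or $s\to\infty$ and $T/s^k$ is bounded.

In the first case, take the pair in conclusion 4 of Theorem 2.1. Both members have $\sigma=1$, bounded drifts and comparable stationary densities. By Girsanov's theorem, the laws of their full paths on a fixed time interval are equivalent. This gives (2.8).

In the second case, take the pair in conclusion 3 if $k=4$, and the pair in conclusion 4 if $k=3$. Lemma 2.4 gives (2.8).

Each pair lies in $\Theta^*$ and has distinct values of $\mu(1/4)$. Applying (2.8) to the event that $\hat\mu$ is closer to $\tilde\mu(1/4)$ than to $\mu(1/4)$ completes the proof. ∎

## 2.6 Proof of Theorem 2.3

### 2.6.1 Proof of conclusion 1

It suffices to show that, for each fixed Lipschitz function $F$ with compact support,
$$\hat u^\top F(\hat M)\hat u\xrightarrow{p}\int Ff,\qquad\hat u^\top F(\hat M)\hat w\xrightarrow{p}\int F\mu f. \tag{2.13}$$
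Indeed, for $F=K_j$ these limits are within $B/j$ of $f(x_0)$ and $(\mu f)(x_0)$. Every fixed $j$ is therefore admissible with probability tending to one. The selected denominator and numerator are then within $4B/j+o_p(1)$ of these two values. Since $j$ is arbitrary and $f(x_0)>0$, consistency follows.

**Removal of the sampling error.** Put
$$\varphi_0=1,\qquad\varphi_a=\frac1r\sum_{l\in\mathcal B_a}P_{l\Delta}x,\qquad\mu_J=-\frac1d\sum_{l=1}^J\frac{(1-P_d)^lx}l .$$
By Itô's formula, $x$ is in the domain of $L$ and $Lx=\mu$. The spectral multiplier defining $\mu_J$ tends to $-\lambda$ and is bounded in absolute value by $\lambda$. Hence $\mu_J\to\mu$ in $L^2(f)$.

The population versions of $\hat G$, $\hat A$ and $\hat m$ are
$$G_{ab}=\langle\varphi_a,\varphi_b\rangle,\qquad A_{ab}=\langle\varphi_a,x\varphi_b\rangle,\qquad m_a=\langle\varphi_a,\mu_J\rangle .$$
These entries are bounded. By Lemma 2.3, the estimation errors in Frobenius norm are $O_p(3^JN_n^{-1/2})$, which is $o_p(J^{-l})$ for every $l$.

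A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. The function $t\mapsto(t_++1/J)^{-1/2}$ is bounded by $J^{1/2}$ and has Lipschitz constant at most $J^{3/2}$. We may therefore replace every quantity in (2.13) by its population version.

Let $R=(G+1/J)^{-1/2}$, let $\Phi y=\sum_ay_a\varphi_a$, and put $V=\Phi R$. This maps $\mathbb C^{J+1}$ into $L^2(f)$ with norm at most one. The population versions of $\hat M$, $\hat u$ and $\hat w$ are $M_J=V^*xV$, $V^*1$ and $V^*\mu_J$.

**A dense set.** It suffices to argue along subsequences on which $d_n\to d$ and $\nu_n\to\nu$, as in Section 2.5.2. By dominated convergence, each $\varphi_a$ converges in $\mathcal H$ to a limit $\varphi_a^\infty$. Here $\varphi_0^\infty=1$ and
$$\varphi_a^\infty=\sum_jc_j\hat\nu(\lambda_j)e^{-(a-1)d\lambda_j}e_j,\qquad a\ge1 .$$
Let $\mathcal S$ be the span of these limits. If $\xi$ is orthogonal to $\mathcal S$ in $\mathcal H$, then $\langle\xi,1\rangle=0$ and
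$$\sum_j(1+\lambda_j)\langle\xi,e_j\rangle c_j\hat\nu(\lambda_j)e^{-(a-1)d\lambda_j}=0\quad\text{for all }a\ge1 .$$
The series converges absolutely. The moment argument of Lemma 1.1 and cyclicity give $\xi=0$. Thus $\mathcal S$ is dense in $\mathcal H$. By (1.2), for nonreal $z$ the closure of $(x-z)\mathcal S$ contains $C_c^\infty$, so it is all of $L^2(f)$.

**Convergence of the matrices.** Fix $\xi=\sum y_a\varphi_a^\infty\in\mathcal S$ and put $y'=R^{-1}y$. Then $Vy'=\Phi y\to\xi$ in $\mathcal H$, and
$$|y'-V^*\Phi y|=|Ry|/J\le|y|/\sqrt J .$$
Hence $y'=V^*\xi+o(1)$ and $VV^*\xi\to\xi$. By (1.2),
$$(M_J-z)y'=V^*(x-z)\xi+o(1).$$
Apply $(M_J-z)^{-1}$, whose norm is at most $1/|\operatorname{Im}z|$, and use the density just proved. For $F(t)=(t-z)^{-1}$ we obtain
$$|F(M_J)V^*\xi-V^*(F\xi)|\to0\quad\text{for every }\xi\in L^2(f). \tag{2.14}$$
The bounded functions $F$ satisfying (2.14) form a uniformly closed algebra. By the Stone–Weierstrass theorem, it contains all continuous functions vanishing at infinity. Therefore
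$$(V^*1)^\top F(M_J)V^*\mu_J=\langle VV^*1,F\mu\rangle+o(1)\longrightarrow\int F\mu f .$$
The same argument with $1$ in place of $\mu_J$ and $\mu$ completes the proof of (2.13). ∎

### 2.6.2 Proof of conclusions 2 and 3

For $|v|<1$, put
$$w(x)=1+v\int_{-\infty}^xf,\qquad f_v=\frac{(1+v)f}{w^2},\qquad p_v=\frac{(1+v)p}{w^2}.$$
Then $f_v$ is a probability density. Let $Z$ be the stationary diffusion with this density and diffusion coefficient $\sigma$. Its drift is $\mu-2vp/w$, a bounded perturbation of $\mu$.

For centered $\varphi\in L^2(f)$, put $\Psi(x)=\int_{-\infty}^x\varphi f$ and
$$U\varphi=(w\varphi-v\Psi)/\sqrt{1+v}.$$
Direct differentiation gives
$$(U\varphi)f_v=\sqrt{1+v}\,(\Psi/w)',\qquad(U\varphi)^2f_v=\varphi^2f-v(\Psi^2/w)',\qquad p_v\{(U\varphi)'\}^2=p\varphi'^2 .$$
The first identity shows that $U$ maps onto the centered functions in $L^2(f_v)$. The second shows that it is an isometry. The third shows that it preserves the Dirichlet form and its domain. Hence $U$ intertwines the two transition semigroups.

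Let $g_v=C_1+U(x-C_1)$. Its derivative is $w/\sqrt{1+v}>0$. The process $g_v(Z)$ is therefore a diffusion with the same $C_1$, $C_2$, $\lambda_j$ and $c_j^2$ as $X$. We take $\theta_v=(\tilde\mu,\tilde\sigma)$ to be its coefficients. By Itô's formula and a change of variables,
$$\tilde\mu(g_v)=\frac{w\mu-vp}{\sqrt{1+v}},\qquad\tilde\sigma(g_v)=\frac{w\sigma}{\sqrt{1+v}},\qquad\tilde f(g_v)=\frac{(1+v)^{3/2}f}{w^3},\qquad\tilde p(g_v)=\frac{\sqrt{1+v}\,p}w .$$
The functions $f,f',p,p',p''$ are bounded. These formulas thus show that $\theta_v\in\Xi$ for small $v$, and that $\theta_v\to\theta$ locally uniformly.

Differentiating the first formula gives $\tilde\mu'(g_v(x))=\mu'(x)$. In addition,
$$\partial_vg_v(x)\big|_{v=0}=\tfrac12\,\mathbb E|X_0-x|>0 .$$
If $\tilde\mu=\mu$ for a sequence of nonzero $v$ tending to zero, these two facts give $\mu''\equiv0$. Since $\mu$ is not affine, $\tilde\mu\ne\mu$ for every small $v\ne0$.

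Finally, $T_n\to\infty$ while $N_n$ is bounded along a subsequence. On that subsequence, $s_n\to\infty$ and $T_n/s_n^3$ is bounded. Lemma 2.4 with $k=3$ proves conclusion 2.

For conclusion 3, no $e_j$ vanishes on an interval. Each map $\varphi\mapsto\langle\varphi,e_j\rangle$ is therefore a nonzero continuous functional on the Fréchet space of smooth functions supported in $[0,1]$. By Baire's theorem, some $\varphi$ makes all of them nonzero.

For small $v$, the process $X+v\varphi(X)$ is a diffusion in $\Xi$, and its coefficients in the eigenbasis are $c_j+v\langle\varphi,e_j\rangle$. Each of these vanishes for at most one $v$. ∎

# Chapter 3. Conclusion

For the reflected diffusions in $\Theta$ and bounded time lags, we have determined when the drift coefficient can be estimated uniformly consistently under conditionally independent, centered errors. The time span must be large compared with $(1+\tau^2\Delta)^4$. The exponent is 3 when $\gamma(\theta)$ is bounded away from zero by a small constant, and it is 3 for pointwise consistency on the cyclic members of $\Xi$. In these classes, the dynamics remain estimable far beyond the noise level at which local averages can recover the path.

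Our results concern consistency only. The passage from correlation functions to coefficients uses compactness or density, and it gives no rate. We expect the inversion to be severely ill-posed when $\tau^2\Delta$ is large, and we have not studied the finite-sample behavior of either estimator.

Two identification questions also remain. The two diffusions that force the exponent 4 are allowed to have different diffusion coefficients. If $\sigma\equiv1$ is known, our proofs show that the exponent 4 is sufficient and that 3 is necessary, without deciding between them. On the real line, we do not know whether one finite order identifies all members of $\Xi$, including those that are not cyclic.
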